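\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmintro}{Theorem \ref{thm:main} (abridged)}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}

\newcommand{\State}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\on}[1]{\|#1\|_{\mathrm{osc}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\title{The Shape of Features on Which\\ Temporal Difference-Like Methods Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural algorithms are the reinforcement learning methods that solve a projected Bellman equation. Hutter, Yang-Zhao and Majeed stated that they converge exactly when every function in the span of the features has flat extrema. We show that flatness does not suffice, and we find the exact condition for arbitrary bounded features. When the features include a constant, the condition leads to a classification. An algorithm that works for all environments and all discount factors exists if and only if the convex hull of the feature vectors is a polytope whose vertices have positive probability. We determine the exact number of equations that it must use. A true projection suffices if and only if the polytope is a simplex or a cross-polytope, and we list the cases in which the orthogonal projection of off-policy $TD(\lambda)$ suffices. We also compute the discount factor at which a given algorithm starts to fail, and prove matching worst-case bounds at a fixed discount factor.
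\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with linear function approximation requires the features to be chosen before the environment is known. On-policy $TD(\lambda)$ tolerates any choice \cite{TVR97}. Off-policy methods do not, even when the value function is representable \cite{Bai95,TVR96,AJX20}. One would therefore like to recognise, from the features alone, whether some method is certain to find the value function.

The classical guarantees are sufficient conditions. They require the approximation step to be non-expansive, or nearly so, in the maximum norm. Examples are averagers and interpolation from representative states \cite{Gor95,TVR96,SL08,ZLKB19}; see \cite{LL25} for recent sufficient conditions in the control problem. Necessary and sufficient conditions are known for a \emph{given} environment. Perdomo et al.\ \cite{PKBK23} and Wu, Greenwald and Parr \cite{WGP25} express them through the rank and spectrum of matrices that depend on the transitions. On the negative side, Zanette \cite{Zan21} showed that features filling a ball require data at exponentially many points.

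The closest work to ours is that of Hutter, Yang-Zhao and Majeed \cite{HYM19}, whose framework we adopt. Their \emph{natural algorithms} have $k$ features and impose the Bellman equation against $n$ test functions, where $n=k$ corresponds to a projection. Their main theorem states that these algorithms converge if and only if all combinations of the features attain their extreme values with positive probability. The proof derives failure from non-flat extrema when the discount factor is near one. It does not establish the converse, and we shall see that the converse is false.

We replace their theorem by the following one. Convergence is meant in their sense: in every environment with a representable value function, the equations have no other solution.

\begin{thmintro}
Some natural algorithm converges for all discount factors if and only if there are finitely many sets of positive measure such that every non-zero combination of the features equals its positive maximum or its negative minimum on one of them.

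If the features include a constant, this happens if and only if their convex hull is a polytope whose vertices have positive probability. The least possible $n$ is then $N-c+1$, where $N$ and $c$ count the vertices and components of the antipodal graph of the polytope. It equals $k$ if and only if the polytope is a simplex or a cross-polytope.
\end{thmintro}

The full statement also settles the orthogonal projection, and shows that tuning the projection to the discount factor admits no further shapes. That a simplex suffices is essentially the interpolation result of \cite{Gor95,TVR96}. To our knowledge the necessity statements, the count and the classification are new. They rest on a formula for the critical discount factor of an arbitrary natural algorithm (Theorems \ref{thm:crit} and \ref{thm:proj}).

Sections 2 and 3 fix the setting, and Section 4 gives counter-examples to the flatness condition. Section 5 states the results. Section 6 describes the tools and Section 7 outlines the main proof. Complete proofs are in Appendices \ref{app:supp} and \ref{app:proofs}.

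\section{Background and Notation}

\subsection{RL in a General State Space}

Let $(\State,\mu)$ be a probability space, which may be finite. Functions are identified when they agree almost everywhere (a.e.). We write $\inp{f}{g}=\int fg\,d\mu$ and $\|f\|_1=\int|f|\,d\mu$, and $f^\pm\ge0$ are the positive and negative parts of $f$. The essential supremum and infimum are $f_{\max}$ and $f_{\min}$, and $\osc f=f_{\max}-f_{\min}$. A \emph{density} is a function $p\geq0$ with $\|p\|_1=1$.

An \emph{environment} consists of a bounded reward $R$ and a jointly measurable $T(s'|s)$ that is a density in $s'$ for each $s$. Put $(P_Tf)(s)=\inp{T(\cdot|s)}{f}$. For a discount factor $\gamma\in(0,1)$, the value function is the bounded solution of $V=R+\gamma P_TV$. As in the proofs of \cite{HYM19}, the measure $\mu$ stays fixed while $T$ varies freely. In particular, the off-policy case is included.

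\subsection{Linear Function Approximation}

The features $\phi_1,\dots,\phi_k\in L^\infty(\mu)$ are linearly independent. Their span is $F$, and $\phi=(\phi_1,\dots,\phi_k)^\top$. The \emph{feature body} $K$ is the convex hull of the support of the law of $\phi$. It is compact, and for $\varphi=w\cdot\phi$ we have $\varphi_{\max}=\max_{u\in K}w\cdot u$. The \emph{fibre} of $u\in K$ is $\State_u=\{s:\phi(s)=u\}$. We call $u$ \emph{massive} if $\mu(\State_u)>0$.

Following \cite{HYM19}, a maximum or minimum is \emph{flat} if it is attained on a set of positive measure. We need a different notion.

\begin{defn}[Finite Flatness]
The space $F$ is \emph{finitely flat} if there is a finite family of sets of positive measure with the following property. For each non-zero $\varphi\in F$, the family contains a set on which $\varphi=\varphi_{\max}>0$ a.e., or one on which $\varphi=\varphi_{\min}<0$ a.e.
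\end{defn}

Some results use the following assumption, which holds for state aggregation, for interpolation, and whenever there is a bias feature.

\begin{ass}\label{ass:const}
The constant functions lie in $F$, and $d:=k-1\geq1$.
\end{ass}

Under this assumption we change basis so that $\phi=(1,x)$ with $x:\State\to\R^d$. We then regard $K$ as a subset of $\R^d$, where it has non-empty interior. A \emph{simplex} is the convex hull of $d+1$ affinely independent points. A \emph{cross-polytope} is an invertible affine image of $\conv\{\pm e_1,\dots,\pm e_d\}$.

\begin{defn}[Antipodal Graph]
A vector $w$ is \emph{generic} if $z\mapsto w\cdot z$ has a unique maximiser $u$ and a unique minimiser $v$ on $K$. Such a pair $\{u,v\}$ is \emph{strictly antipodal}. If $K$ is a polytope, its \emph{antipodal graph} has the vertices of $K$ as vertices and the strictly antipodal pairs as edges.
\end{defn}

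Generic vectors are dense, because the support function of $K$ is differentiable almost everywhere. Strictly antipodal pairs are a classical subject in convexity; see for instance \cite{NS94}.

\subsection{The $TD(\lambda)$ Operator}

Fix $\lambda\in[0,1)$. The $TD(\lambda)$ operator of \cite{TVR97} is
\[
\T^{(\lambda)}f=(I-\gamma\lambda P_T)^{-1}R+G\bar P_Tf,\qquad
G=\frac{(1-\lambda)\gamma}{1-\gamma\lambda},\qquad
\bar P_T=(1-\gamma\lambda)\sum_{m\geq0}(\gamma\lambda)^mP_T^{m+1}.
\]
Its fixed point is $V$. The operator $\bar P_T$ is positive and fixes constants. The effective discount $G$ increases from $0$ to $1$ with $\gamma$, and $G=\gamma$ when $\lambda=0$.

\section{Projected Equation Methods}

\subsection{Natural Algorithms}

A \emph{natural algorithm} is specified by linearly independent \emph{tests} $\psi_1,\dots,\psi_n\in L^1(\mu)$ that do not depend on the environment. Let $H$ be their span and put $Lf=(\inp{\psi_i}{f})_{i\le n}$. The algorithm seeks $\hat V\in F$ with
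\begin{equation}\label{eq:pbe}
L\bigl(\hat V-\T^{(\lambda)}\hat V\bigr)=0.
\end{equation}
In coordinates this is the system $(A-\gamma B)w=b$ of \cite{HYM19}. All tests that we construct are bounded, so nothing changes if tests are required to lie in $L^2(\mu)$.

\begin{defn}[Convergence]
A natural algorithm \emph{converges at $\gamma$} if, in every environment with $V\in F$, the only solution of \eqref{eq:pbe} is $V$. It \emph{always converges} if it converges at every $\gamma\in(0,1)$.
\end{defn}

Subtracting two solutions shows that failure at $\gamma$ implies
\begin{equation}\label{eq:null}
L\varphi=G\,L\bar P_T\varphi\qquad\text{for some $T$ and some }0\neq\varphi\in F.
\end{equation}
Conversely, if \eqref{eq:null} holds, the rewards $0$ and $(I-\gamma P_T)\varphi$ have value functions $0$ and $\varphi$ but give the same system \eqref{eq:pbe}. So failure is equivalent to \eqref{eq:null}. This is the \emph{ambiguity} of \cite[Corollary A.2]{HYM19}.

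\subsection{Oblique Projection Operators}

If $n=k$ and $L$ is injective on $F$, there is a unique projection $\Pi$ of $L^\infty(\mu)$ onto $F$ with $L\Pi=L$. Equation \eqref{eq:pbe} then reads $\hat V=\Pi\T^{(\lambda)}\hat V$ \cite{Sch10,HYM19}, and we call the algorithm a \emph{projection}. The \emph{orthogonal projection} has $H=F$. It gives the equation solved by $TD(\lambda)$, $GTD(\lambda)$ and $LSTD(\lambda)$ when states are weighted by $\mu$.

For any $\varphi$ there is a $T$ with $\bar P_T\varphi=\varphi$ (Lemma \ref{lem:attain}). Hence convergence forces $L$ to be injective on $F$. A convergent algorithm therefore has $n\geq k$, and it is a projection if $n=k$.

\section{Counter-Examples to the Flatness Condition}

\begin{example}[A non-flat extremum can be harmless]
Let $\mu$ be uniform on $[0,1]$, take the single feature $\min(s,\frac12)$, and use the test $2\cdot\mathbf 1_{[1/2,1]}$. The minimum is not flat. Yet \eqref{eq:null} would give $\frac12\leq\frac G2$, so the algorithm always converges.
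\end{example}

\begin{example}[Flatness does not suffice]
Split $[0,1]$ into intervals $I_0,I_1,\dots$ of positive length. Let $\phi=(1,x)$, with $x=(0,0)$ on $I_0$ and $x=(1/j,1/j^2)$ on $I_j$ for $j\ge1$. The values of $x$ form a compact set of massive points, so every $\varphi\in F$ has a flat maximum and a flat minimum. These points lie on a parabola, so $K$ is not a polytope. By Theorems \ref{thm:main} and \ref{thm:crit}, \emph{every} natural algorithm fails for all $\gamma$ close enough to one.
\end{example}

\begin{example}[Finitely many states do not rescue projections]
Let $\mu$ be uniform on $\{-1,1\}^d$ and $x(s)=s$. All extrema are flat. The antipodal graph of the cube is a perfect matching, so Theorem \ref{thm:main} says that an algorithm needs $2^{d-1}+1$ tests to always converge. For $d\geq3$ this excludes every projection.
\end{example}

\section{Main Results}

\begin{theorem}[Shape Condition on Features]\label{thm:main}
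Let $\mu$ and $\lambda\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] Some natural algorithm always converges if and only if $F$ is finitely flat.
\end{enumerate}
Under Assumption \ref{ass:const} the following also hold.
\begin{enumerate}
\item[(b)] Some natural algorithm always converges if and only if $K$ is a polytope with massive vertices. The least number of tests is then $N-c+1$, where the antipodal graph has $N$ vertices and $c$ connected components.
\item[(c)] Some projection always converges if and only if $K$ is a simplex or a cross-polytope and its vertices are massive.
\item[(d)] The orthogonal projection always converges if and only if the condition in (c) holds, $x$ is a.e.\ either a vertex or the mean $\bar x=\int x\,d\mu$, and $\bar x$ is the centre of $K$ when $K$ is not a simplex.
\item[(e)] For every $\gamma$ there is a projection that converges at $\gamma$ if and only if $K$ is a simplex or a cross-polytope.
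\end{enumerate}
\end{theorem}

State aggregation is the case of (d) in which $K$ is a simplex and $x$ is always a vertex. Part (d) shows how little else is possible: the feature vector can take at most $2k-1$ values. Part (e) separates the roles of shape and mass. Once the projection may depend on $\gamma$, flatness plays no part and only the shape matters.

For $d\ge2$, the cross-polytope is not covered by non-expansion in the maximum norm. A non-expansive projection that fixes constants is positive, so its value at a vertex is an average over the fibre of that vertex. It would thus interpolate arbitrary values at the vertices, which is possible only for a simplex.

\subsection{The Critical Discount Factor}

For $\varphi\in F$ and $\psi\in L^1(\mu)$ put $h_\varphi(\psi)=\varphi_{\max}\|\psi^+\|_1-\varphi_{\min}\|\psi^-\|_1$. Then
\begin{equation}\label{eq:gap}
h_\varphi(\psi)-\inp{\psi}{\varphi}=\inp{\psi^+}{\varphi_{\max}-\varphi}+\inp{\psi^-}{\varphi-\varphi_{\min}}\geq0.
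\end{equation}
With the convention $\sup\emptyset=0$, define
\[
r(\varphi)=\sup\Bigl\{\frac{\inp{\psi}{\varphi}}{h_\varphi(\psi)}:\psi\in H,\ \inp{\psi}{\varphi}>0\Bigr\},\qquad
G^*=\inf_{0\neq\varphi\in F}r(\varphi)\in[0,1].
\]

\begin{theorem}[Critical Discount]\label{thm:crit}
Consider any features and any natural algorithm.
\begin{enumerate}
\item[(a)] If $G<G^*$, it converges at $\gamma$.
\item[(b)] If $G>G^*$, and either $\lambda=0$ or $\mu$ is atomless, it fails at $\gamma$.
\item[(c)] If $G^*<1$, then for any $\mu$ and $\lambda$ it fails at all $\gamma$ close enough to one.
\end{enumerate}
In particular, it always converges if and only if $G^*=1$, a condition that does not involve $\lambda$.
\end{theorem}

\subsection{A Projection Perspective}

For a linear operator $Q$ that fixes constants, let $\on{Q}=\sup\{\osc(Qf):\osc f\leq1\}$. Contraction in this seminorm is a standard sufficient condition in dynamic programming \cite{Put94}. Here it is also necessary, apart from the boundary case.

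\begin{theorem}[Critical Discount of a Projection]\label{thm:proj}
Let Assumption \ref{ass:const} hold, let $\Pi$ be a projection, and put $Q=\lambda I+(1-\lambda)\Pi$. For any $\mu$, the projection converges at $\gamma$ if $\gamma\on{Q}<1$ and fails if $\gamma\on{Q}>1$. Moreover $G^*=1/\on{\Pi}$. If $G<G^*$, then in every environment the iteration $\hat V\leftarrow\Pi\T^{(\lambda)}\hat V$ tends geometrically to the solution of \eqref{eq:pbe}.
\end{theorem}

Thus the projections in Theorem \ref{thm:main}(c) and (d) give convergent iterations as well as unique solutions. In a given environment, least-squares TD succeeds under strictly weaker conditions than fitted iteration \cite{PKBK23}. Theorem \ref{thm:proj} with $\lambda=0$ shows that, over all environments, the two have the same critical discount.

\begin{example}
The hypothesis in Theorem \ref{thm:crit}(b) is needed. Let $\State=\{0,1,2\}$, $x(s)=s$ and $\Pi f=f(0)+(-2f(0)+3f(1)-f(2))\,x$. Then $\on{\Pi}=6$, so $G^*=1/6$. For $\lambda=\frac12$ we have $\on{Q}=3$. The projection therefore converges for $\gamma<1/3$, that is, for $G<1/5$.
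\end{example}

\subsection{Arbitrary Features at a Fixed Discount}

The last result measures the cost of using features of the wrong shape.

\begin{theorem}[Worst-Case Features]\label{thm:worst}
Let Assumption \ref{ass:const} hold with $d\geq2$.
\begin{enumerate}
\item[(a)] If $G<1/\sqrt d$, some projection converges at $\gamma$. For every $G$, some natural algorithm with $n\leq(C/(1-G))^{(d-1)/2}$ converges at $\gamma$, where $C$ is an absolute constant.
\item[(b)] Let $x$ be uniformly distributed on the Euclidean unit ball. If $G>\sqrt{\pi/(2d)}$, no projection converges at $\gamma$. Every natural algorithm that converges at $\gamma$ has $n\geq1+\frac12(1-G^2)^{-(d-1)/2}$.
\end{enumerate}
\end{theorem}

The use of the ball, and the exponent $(d-1)/2$, come from Zanette's lower bound on the number of queried points \cite{Zan21}. Part (b) extends that rate to arbitrary signed tests, each of which may involve every state.

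\section{Framework of Analysis}

We eliminate $T$ from \eqref{eq:null} by treating $\bar P_T\varphi$ as an unknown function with restricted range. This idea is from \cite[Theorem 7.1]{HYM19}, where every function with values in $[\varphi_{\min},\varphi_{\max}]$ is taken to be of that form. That step is not valid in general, and the first lemma is our substitute for it.

For bounded $z$, let $J(z)=\{\inp{p}{z}:p\text{ a density}\}$. This is an interval with endpoints $z_{\min}$ and $z_{\max}$. It contains an endpoint exactly when that extremum is flat. In particular, $z\in J(z)$ a.e.

\begin{lemma}[Attainable Functions]\label{lem:attain}
If $f\in J(z)$ a.e., then $f=P_Tz$ for some $T$. If here $z=(1-\gamma\lambda)\varphi+\gamma\lambda f$, then $f=\bar P_T\varphi$.
\end{lemma}

\begin{lemma}[Duality]\label{lem:dual}
Let $0<t\leq1$. Then $r(\varphi)\leq t$ if and only if $L\varphi=tLg$ for some $g$ with $\varphi_{\min}\leq g\leq\varphi_{\max}$.
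\end{lemma}

\section{Theorem \ref{thm:main} Proof Idea}

Suppose that the constants lie in $F$ and that an algorithm always converges, so $G^*=1$. Since $H$ is finite-dimensional, equality in \eqref{eq:gap} is attained by a test of mean zero. For a generic direction, this test is positive only on the fibre of the maximiser $u$ and negative only on the fibre of the minimiser $v$. In feature space it is the measure $\delta_u-\delta_v$.

A finite-dimensional space contains only finitely many such measures, so $K$ is a polytope. They span a space of dimension $N-c$, and one more test is needed to detect constants. A projection has no spare tests, so $N-c=d$. The components of the antipodal graph are then simplices lying in complementary directions. Comparing two components of sizes $m$ and $m'$ gives $1/m+1/m'\geq1$. Hence there is either one simplex, or a family of segments with a common midpoint.

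Without constants, one flat side can be enough. An extreme value of zero does not help, because discounting leaves it unchanged. We handle these directions by induction on $k$.

\section{Conclusion}

Finite flatness is the exact condition for a natural algorithm to exist that converges for all environments and discount factors. With a constant feature, we have also found the least number of tests, and shown that projections are confined to simplices and cross-polytopes.

The results concern weightings fixed independently of the transitions. They do not restrict on-policy sampling, or methods whose tests depend on $T$. We have not determined the least number of tests without Assumption \ref{ass:const}, nor the behaviour exactly at the critical discount.

\appendix

\section{Supporting Results}\label{app:supp}

Assumption \ref{ass:const} holds throughout this appendix. The only earlier result used here is Lemma \ref{lem:dual}. Let $H_0=\{\psi\in H:\inp{\psi}{1}=0\}$. For non-constant $\varphi\in F$ put
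\[
\rho(\varphi)=\frac{\max\{\inp{\psi}{\varphi}:\psi\in H_0,\ \|\psi\|_1\leq2\}}{\osc\varphi}.
\]

\begin{lemma}\label{lem:const}
If $H_0=H$, then $G^*=0$. Otherwise $G^*=\inf\rho(\varphi)$, taken over non-constant $\varphi\in F$.
\end{lemma}

\begin{proof}
If $H_0=H$, then $r(1)=0$. Otherwise $H=H_0\oplus\R\psi_0$ with $\inp{\psi_0}{1}=1$, and $r=1$ on non-zero constants. For $\psi\in H_0$ we have $h_\varphi(\psi)=\frac12\|\psi\|_1\osc\varphi$. So $\rho$ is the function $r$ for the test space $H_0$. It follows that $\rho\leq r\leq1$ and $G^*\geq\inf\rho$.

Now let $\rho(\varphi)\leq t$ with $0<t<1$. By Lemma \ref{lem:dual} there is a $g$ with $\varphi_{\min}\leq g\leq\varphi_{\max}$ such that $H_0$ annihilates $\varphi-tg$. Adding a constant $a$ to both $\varphi$ and $g$ adds $(1-t)a$ to this difference. Choose $a$ so that $\psi_0$ annihilates it too. Lemma \ref{lem:dual} gives $r(\varphi+a)\leq t$, so $G^*\leq t$.
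\end{proof}

The \emph{barycentre} of a density $p$ is $\int px\,d\mu$. Barycentres of bounded densities are dense in $K$, since they form a convex subset whose closure contains the support of the law of $x$. Let $\omega=\min_{|w|=1}\osc(w\cdot x)>0$.

\begin{lemma}\label{lem:tests}
Let $\mathcal E$ be a finite set of pairs of points of $K$, and suppose that $t>0$ and
\[
t(K-K)\subseteq\conv\{\pm(u-v):\{u,v\}\in\mathcal E\}.
\]
For each point $u$ that occurs, let $p_u$ be a density with barycentre within distance $\delta$ of $u$. If $H$ contains $1$ and all $p_u-p_v$ with $\{u,v\}\in\mathcal E$, then $G^*\geq t-2\delta/\omega$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:const} it suffices to bound $\rho(\varphi)$ for $\varphi=w\cdot x$ with $|w|=1$. Since $\osc\varphi=\max_{z\in K-K}w\cdot z$, some pair has $|w\cdot(u-v)|\geq t\osc\varphi$. Then $|\inp{p_u-p_v}{\varphi}|\geq t\osc\varphi-2\delta$, while $\|p_u-p_v\|_1\leq2$.
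\end{proof}

\begin{lemma}\label{lem:graph}
Let $K\subset\R^d$ be a polytope with non-empty interior, whose antipodal graph has $N$ vertices and $c$ components. Then
\begin{equation}\label{eq:diff}
K-K=\conv\{\pm(u-v):\{u,v\}\text{ strictly antipodal}\}.
\end{equation}
Moreover $N-c\geq d$, with equality if and only if $K$ is a simplex or a cross-polytope.
\end{lemma}

\begin{proof}
The two sides of \eqref{eq:diff} have the same support function at generic vectors, hence everywhere. Each vertex is the unique maximiser for a non-empty open set of vectors, so no vertex is isolated.

Let the components be $C_1,\dots,C_c$, of sizes $m_i\geq2$, and let $X_i$ be the span of $C_i-C_i$. By \eqref{eq:diff} the spaces $X_i$ together span $\R^d$. Therefore
\[
d\leq\sum_i\dim X_i\leq\sum_i(m_i-1)=N-c.
\]
The graph of a simplex is complete and that of a cross-polytope is a perfect matching, so both give equality.

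Conversely, suppose that equality holds. Then each $C_i$ is affinely independent and $\R^d=\bigoplus_iX_i$. If $c=1$, then $K$ is a simplex, so let $c\geq2$. For $u\in C_i$, let $\beta_u$ be the unique affine function that is $1$ at $u$, is $0$ on the rest of $C_i$, and is constant along $X_j$ for every $j\neq i$. Then $\sum_{u\in C_i}\beta_u=1$ everywhere. For $j\neq i$, write $\beta_u(C_j)$ for the constant value of $\beta_u$ on $C_j$.

Take $u\in C_i$ and $v\in C_j$ with $i\neq j$. The function $\beta_u-\beta_v$ varies by at most $1$ within each component. By \eqref{eq:diff} it varies by at most $1$ on $K$. Its values at $u$ and $v$ are $1-\beta_v(C_i)$ and $\beta_u(C_j)-1$, so
\begin{equation}\label{eq:beta}
\beta_u(C_j)+\beta_v(C_i)\geq1.
\end{equation}
Averaging over $u\in C_i$ and $v\in C_j$ gives $1/m_i+1/m_j\geq1$. Hence $m_i=m_j=2$, and every instance of \eqref{eq:beta} is an equality. So $\beta_u(C_j)$ is the same for both $u\in C_i$, and it equals $\frac12$.

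It follows that $c=d$. Choose $u_i\in C_i$. The affine map with coordinates $2\beta_{u_i}-1$ sends $C_i$ to $\{\pm e_i\}$ for each $i$. Thus $K$ is a cross-polytope.
\end{proof}

\begin{lemma}\label{lem:param}
Modulo constants, the projections are exactly the maps $f\mapsto x\cdot\int yf\,d\mu$, where $y:\State\to\R^d$ is integrable and
\begin{equation}\label{eq:y}
\int y\,d\mu=0,\qquad\int yx^\top d\mu=I.
\end{equation}
For such a projection, $\on{\Pi}=\frac12\max_{z\in K-K}\|z\cdot y\|_1\geq1$.
\end{lemma}

\begin{proof}
Given a projection, let $(y_0,y)$ be the basis of $H$ dual to $(1,x)$. Then \eqref{eq:y} holds and $\Pi f=\inp{y_0}{f}+x\cdot\int yf\,d\mu$. Given $y$ satisfying \eqref{eq:y}, the tests $(1,y)$ define a projection of this form. Next, $\osc(\Pi f)=\max_{z\in K-K}\inp{z\cdot y}{f}$. As $z\cdot y$ has mean zero, the supremum of $\inp{z\cdot y}{f}$ over $\osc f\leq1$ is $\frac12\|z\cdot y\|_1$. Finally, $\Pi$ fixes a non-constant function.
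\end{proof}

\section{Omitted Proofs}\label{app:proofs}

The proofs appear in logical order. We use the following published results.
\begin{itemize}
\item \emph{Lyapunov's convexity theorem.} Let $\mu$ be atomless and $\theta\in[0,1]$. Given finitely many integrable functions, every measurable set $D$ has a subset over which each integral is $\theta$ times the integral over $D$.
\item \emph{Auerbach's lemma.} A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item \emph{Kadec--Snobar} \cite{KS71}. A $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$.
\item \emph{Nasz\'odi--Nazarov--Ryabogin} \cite{NNR20}. For a convex body $B\subset\R^d$ with centre of mass $0$ and for $\varepsilon\in(0,\frac12)$, there is a polytope $B'$ with at most $e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices such that $(1-\varepsilon)B\subseteq B'\subseteq B$.
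\end{itemize}

\subsection*{Lemma \ref{lem:attain} Proof}

Write $J(z)$ as a countable union of closed intervals $[\inp{p_j}{z},\inp{q_j}{z}]$, where $p_j,q_j$ are densities. For a state $s$, take the first $j$ whose interval contains $f(s)$. Let $T(\cdot|s)$ be the mixture of $p_j$ and $q_j$ under which $z$ has mean $f(s)$, using $p_j$ if the interval is a point. On the remaining null set let $T=1$. Then $T$ is jointly measurable and $P_Tz=f$.

Since $\bar P_T=(1-\gamma\lambda)(I-\gamma\lambda P_T)^{-1}P_T$, we have
\begin{equation}\label{eq:res}
f=\bar P_T\varphi\quad\Longleftrightarrow\quad f=P_T\bigl((1-\gamma\lambda)\varphi+\gamma\lambda f\bigr).
\end{equation}
This gives the second claim.\qed

\subsection*{Lemma \ref{lem:dual} Proof}

The set $Z=\{Lg:\varphi_{\min}\leq g\leq\varphi_{\max}\}$ is convex. It is compact, being a weak$^*$ continuous image of a weak$^*$ compact set. The maximum of $\inp{\psi}{g}$ over these $g$ is $h_\varphi(\psi)$. By separation, $L\varphi\in tZ$ if and only if $\inp{\psi}{\varphi}\leq th_\varphi(\psi)$ for all $\psi\in H$. If $\inp{\psi}{\varphi}\leq0$ the inequality is automatic, because $\inp{\psi}{\varphi}\leq t\inp{\psi}{\varphi}\leq th_\varphi(\psi)$. The remaining inequalities say that $r(\varphi)\leq t$.\qed

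\subsection*{Theorem \ref{thm:crit} Proof}

\emph{Part (a).} If \eqref{eq:null} holds, Lemma \ref{lem:dual} with $g=\bar P_T\varphi$ gives $G^*\leq r(\varphi)\leq G$.

\medskip\noindent\emph{Preparation for (b) and (c).} Choose $0\ne\varphi\in F$ and $t\in(0,1)$ with $r(\varphi)\leq t$. In (b), choose them with $t<G$. In (c), consider only those $\gamma$ for which $G>t$. Take $g$ from Lemma \ref{lem:dual} and put $g_a=(1-a)\varphi+ag$. Define $\varepsilon\in(0,1)$ by
\[
1-\varepsilon+\varepsilon/t=1/G.
\]
Then $L\varphi=G\,Lg_\varepsilon$, and $\varepsilon\to0$ as $\gamma\to1$. By Lemma \ref{lem:attain}, condition \eqref{eq:null} follows if we find a bounded $f$ with
\begin{equation}\label{eq:goal}
Lf=Lg_\varepsilon\quad\text{and}\quad f\in J(z)\text{ a.e.},\qquad\text{where }z=(1-\gamma\lambda)\varphi+\gamma\lambda f.
\end{equation}
If $\varphi$ is constant, then $g=\varphi$ and $f=\varphi$ works. Assume that it is not. For $0\le a<1$ we have $g_a\in J(\varphi)$ a.e., because $\varphi$ lies in this interval and $g$ lies in its closure.

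\medskip\noindent\emph{Part (b).} If $\lambda=0$, take $f=g_\varepsilon$. Now let $\mu$ be atomless. Fix $a\in(\varepsilon,1)$ and put $\theta=1-\varepsilon/a>0$, so that $g_\varepsilon=\theta\varphi+(1-\theta)g_a$. Take an increasing sequence $(\tau_j)_{j\in\mathbb Z}$ in $(\varphi_{\min},\varphi_{\max})$ that tends to the two endpoints. Partition $\State$ into the cells
\[
\{\varphi=\varphi_{\min}\},\qquad\{\varphi=\varphi_{\max}\},\qquad\{\tau_j\leq\varphi<\tau_{j+1}\}\quad(j\in\mathbb Z).
\]
In each cell apply Lyapunov's theorem, with fraction $\theta$, to the functions $1$ and $\psi_i(\varphi-g_a)$. Let $U$ be the union of the resulting subsets. Put $f=\varphi$ on $U$ and $f=g_a$ elsewhere. Then
\[
Lf=Lg_a+\theta L(\varphi-g_a)=Lg_\varepsilon,
\]
and $f\in J(\varphi)$ a.e. The set $U$ meets every non-null cell in positive measure. Hence the means of $\varphi$ under densities supported on $U$ fill $J(\varphi)$. Since $z=\varphi$ on $U$, we get $J(\varphi)\subseteq J(z)$, which proves \eqref{eq:goal}.

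\medskip\noindent\emph{Part (c).} Take $f=g_\varepsilon$, so that $z=g_{\gamma\lambda\varepsilon}$. The function $M(a)=(g_a)_{\max}$ is continuous and convex on $[0,1]$, and $M\leq M(0)$.

If $M$ is not constant, it decreases strictly on some interval $[0,a_0]$ with $a_0>0$. Then $f_{\max}<z_{\max}$ whenever $\varepsilon\leq a_0$. If $M$ is constant, then $f\leq z_{\max}=\varphi_{\max}$. Wherever $f=\varphi_{\max}$ we must have $\varphi=g=\varphi_{\max}$, and hence $z=z_{\max}$. So if this happens with positive probability, the maximum of $z$ is flat.

In both cases $f$ respects the upper end of $J(z)$ for small $\varepsilon$. The same argument for $-\varphi$ and $-g$ treats the lower end. Thus \eqref{eq:goal} holds for all $\gamma$ close to one.\qed

\subsection*{Theorem \ref{thm:proj} Proof}

We first show that \eqref{eq:null} is equivalent to
\begin{equation}\label{eq:Q}
f=\gamma P_TQf\qquad\text{for some $T$ and some bounded }f\neq0.
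\end{equation}
By \eqref{eq:res}, the relation $f=G\bar P_T\varphi$ holds if and only if $f=\gamma P_T(\lambda f+(1-\lambda)\varphi)$. Given \eqref{eq:null}, put $f=G\bar P_T\varphi$. Then $\Pi f=\varphi\ne0$, and \eqref{eq:Q} follows. Given \eqref{eq:Q}, put $\varphi=\Pi f$. Then $f=G\bar P_T\varphi$, so $\varphi\neq0$ and $L\varphi=Lf=G\,L\bar P_T\varphi$.

Suppose that $\gamma\on{Q}<1$. Since $P_T$ does not increase oscillation, a solution of \eqref{eq:Q} satisfies $\osc f\leq\gamma\on{Q}\osc f$ and is constant. Then $f=\gamma f$, so $f=0$, a contradiction.

Suppose that $\gamma\on{Q}>1$, and choose $f$ with $\osc f<\osc(\gamma Qf)$. It is not constant. Adding a constant $a$ to $f$ shifts its range by $a$ and shifts the range of $\gamma Qf$ by $\gamma a$. Choose $a$ so that the two ranges have the same midpoint. Then $f$ lies a.e.\ in the interior of $J(\gamma Qf)$, and Lemma \ref{lem:attain} gives \eqref{eq:Q}.

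Comparing the case $\lambda=0$ with Theorem \ref{thm:crit} shows that $G^*=1/\on{\Pi}$. Finally, the linear part of the iteration is the map $G\Pi\bar P_T$ on $F$. It multiplies constants by $G$, and on $F$ modulo constants it has norm at most $G\on{\Pi}$. If $G<G^*$, its spectral radius is therefore less than one.\qed

\subsection*{Theorem \ref{thm:main} Proof}

By Theorem \ref{thm:crit}, an algorithm always converges exactly when $G^*=1$.

\medskip\noindent\emph{Part (a).} Suppose that $F$ is finitely flat, and let $H$ be spanned by the indicators of the sets in the family. For each $\varphi\neq0$, one of these indicators or its negative satisfies $\inp{\psi}{\varphi}=h_\varphi(\psi)>0$. Hence $G^*=1$.

Conversely, let $r(\varphi)=1$ for all non-zero $\varphi\in F$. This property passes to subspaces, so we argue by induction on $\dim F$. If $F$ contains only constants, the family $\{\State\}$ works. Otherwise $K$ is not a point.

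Consider the elements of $H$ that vanish outside the union of two fibres. Let $E$ be the set of points $u$ such that one of these elements is not a.e.\ zero on $\State_u$. The span of these elements has a basis consisting of at most $n$ of them. So $E$ has at most $2n$ points, all massive.

Let $w$ be generic, with maximiser $u$ and minimiser $v$, and put $\varphi=w\cdot\phi$. Note that $u\neq v$. We claim that
\begin{equation}\label{eq:claim}
(u\in E\text{ and }\varphi_{\max}>0)\qquad\text{or}\qquad(v\in E\text{ and }\varphi_{\min}<0).
\end{equation}
Let $D=\State\setminus\State_u$ if $\varphi_{\max}=0$, let $D=\State\setminus\State_v$ if $\varphi_{\min}=0$, and let $D=\State$ otherwise. Replacing $\psi$ by $\psi\mathbf 1_D$ does not change $\inp{\psi}{\varphi}$. It does not increase $h_\varphi(\psi)$, because $\varphi_{\min}\leq0\leq\varphi_{\max}$ in the first two cases.

Take a sequence of tests whose ratios tend to $r(\varphi)=1$, multiply them by $\mathbf 1_D$, and normalise in $L^1$. The space $\mathbf 1_DH$ is finite-dimensional, so a subsequence tends to some $\chi=\psi\mathbf 1_D$ with $\psi\in H$ and
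\[
\|\chi\|_1=1,\qquad\inp{\chi}{\varphi}=h_\varphi(\chi)\geq0.
\]
By \eqref{eq:gap}, $\chi^+$ is supported on $\State_u$ and $\chi^-$ on $\State_v$. Hence $\psi$ vanishes outside $\State_u\cup\State_v$. By the choice of $D$, if $\chi^+\neq0$ then $\varphi_{\max}\neq0$, and if $\chi^-\neq0$ then $\varphi_{\min}\neq0$. So the numbers $\varphi_{\max}\|\chi^+\|_1$ and $-\varphi_{\min}\|\chi^-\|_1$ are not both zero. Their sum is non-negative, so one of them is positive. This proves \eqref{eq:claim}.

Now let $\varphi=w\cdot\phi$ be arbitrary, and approximate $w$ by generic vectors. Along a subsequence, \eqref{eq:claim} holds with the same alternative and the same point $e\in E\setminus\{0\}$. In the limit, $w\cdot e=\varphi_{\max}\geq0$ or $w\cdot e=\varphi_{\min}\leq0$. If $w\cdot e\neq0$, the set $\State_e$ serves for $\varphi$. All remaining functions lie in the finitely many proper subspaces $\{w\cdot\phi:w\cdot e=0\}$ with $e\in E\setminus\{0\}$. Each of these is finitely flat by induction. Their families, together with the sets $\State_e$, show that $F$ is finitely flat.

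\medskip\noindent\emph{Part (b).} Let $G^*=1$. By Lemma \ref{lem:const}, $\dim H_0=n-1$ and $\rho\equiv1$. Let $w$ be generic with extreme pair $u,v$, and put $\varphi=w\cdot x$. There is a $\psi_{uv}\in H_0$ with $\|\psi_{uv}\|_1\leq2$ and
\[
\osc\varphi=\inp{\psi_{uv}}{\varphi}\leq h_\varphi(\psi_{uv})=\tfrac12\|\psi_{uv}\|_1\osc\varphi.
\]
So $\|\psi_{uv}\|_1=2$ and equality holds. By \eqref{eq:gap}, $\psi_{uv}^+$ and $\psi_{uv}^-$ are densities supported on $\State_u$ and $\State_v$. In particular $u$ and $v$ are massive, and the image of the measure $\psi_{uv}\,d\mu$ under $x$ is $\delta_u-\delta_v$.

Taking images is linear. Hence the measures $\delta_u-\delta_v$, over all strictly antipodal pairs, span a space of dimension at most $n-1$. Only finitely many points can therefore occur in these pairs. Their convex hull has the same support function as $K$ at generic vectors, so it equals $K$. Thus $K$ is a polytope with massive vertices. The measures $\delta_u-\delta_v$ span the space of measures on the vertices that have total mass zero on each component. That space has dimension $N-c$, so $n\geq N-c+1$.

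Conversely, let $K$ be a polytope with massive vertices, and put $p_u=\mathbf 1_{\State_u}/\mu(\State_u)$. Let $H$ be spanned by $1$ and the functions $p_u-p_v$ for strictly antipodal pairs. Its dimension is $N-c+1$. By \eqref{eq:diff} and Lemma \ref{lem:tests} with $t=1$ and $\delta=0$, we have $G^*=1$.

\medskip\noindent\emph{Part (c).} A convergent algorithm is a projection exactly when $n=d+1$. Apply (b) and Lemma \ref{lem:graph}.

\medskip\noindent\emph{Part (d).} Here $H=F$, and $H_0$ is spanned by the coordinates of $x-\bar x$. Suppose that $G^*=1$. Then the condition in (c) holds. The functions $\psi_{uv}$ from (b) span a space of dimension at least $N-c=d$, so they span $H_0$. They vanish outside the fibres of the vertices, so $x=\bar x$ a.e.\ outside those fibres.

If $K$ is not a simplex, then $d\geq2$ and we may take its vertices to be $\pm e_i$. The test for the pair $\{e_i,-e_i\}$ is an affine function of $x$ that vanishes at $\pm e_j$ for all $j\neq i$. It is therefore a non-zero multiple of $x_i$. It has mean zero, so $\bar x_i=0$. Thus $\bar x$ is the centre.

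Conversely, assume the conditions in (d). By the construction in (b), it suffices to show that $p_u-p_v\in F$ for each strictly antipodal pair. For the cross-polytope with vertices $\pm e_i$ and $\bar x=0$, the fibres of $e_i$ and $-e_i$ have equal mass. Hence $p_{e_i}-p_{-e_i}=x_i/\mu(\State_{e_i})$. For a simplex, let $\beta_u$ be the barycentric coordinates. The point $\bar x$ is interior, and
\[
\beta_u(\bar x)=\int\beta_u(x)\,d\mu=\mu(\State_u)+\mu(\State_{\bar x})\beta_u(\bar x).
\]
So $\beta_u(\bar x)/\mu(\State_u)$ does not depend on $u$. It follows that $p_u-p_v=\beta_u(x)/\mu(\State_u)-\beta_v(x)/\mu(\State_v)$ a.e., and this function lies in $F$.

\medskip\noindent\emph{Part (e).} Let $K$ be a simplex or a cross-polytope, and fix $\gamma$. For each vertex $u$, choose a bounded density $p_u$ with barycentre within $\delta$ of $u$. Let $H$ be spanned by $1$ and the differences $p_u-p_v$ for strictly antipodal pairs. Then $\dim H\leq N-c+1=k$. For small $\delta$, Lemma \ref{lem:tests} gives $G^*>G$. The algorithm converges at $\gamma$, and so it is a projection.

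Conversely, let $\Pi_j$ converge at $\gamma_j$, where $\gamma_j\to1$, and put $Q_j=\lambda I+(1-\lambda)\Pi_j$. Theorem \ref{thm:proj} gives $\on{Q_j}\leq1/\gamma_j$. Since $Q_j^m=\lambda^mI+(1-\lambda^m)\Pi_j$ for $m\ge1$,
\[
1\le\on{\Pi_j}\leq\frac{\gamma_j^{-m}+\lambda^m}{1-\lambda^m}.
\]
Letting $j\to\infty$ and then $m\to\infty$ shows that $\on{\Pi_j}\to1$.

Let $y_j$ represent $\Pi_j$ as in Lemma \ref{lem:param}. Let $\eta_j$ be the image of $y_j\,d\mu$ under $x$, an $\R^d$-valued measure on $K$. For $z\in K-K$, the total variation of $z\cdot\eta_j$ is at most $2\on{\Pi_j}$. As $K-K$ contains a ball about zero, the sequence is bounded. A subsequence has a weak$^*$ limit $\eta$, which satisfies
\[
\eta(K)=0,\qquad\int_K\eta(du)\,u^\top=I,\qquad|z\cdot\eta|(K)\leq2\quad(z\in K-K).
\]
Now take $K$ itself as a state space, with features $(1,u)$. Give it the probability measure proportional to the sum of $|\eta|$ and the law of $x$. The feature body is still $K$. The Radon--Nikodym derivative of $\eta$ satisfies \eqref{eq:y} and defines a projection with $\on{\Pi}=1$. By Theorem \ref{thm:proj} it has $G^*=1$. Part (c), applied to this state space, shows that $K$ is a simplex or a cross-polytope.\qed

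\subsection*{Theorem \ref{thm:worst} Proof}

\emph{Part (a).} Fix $\varepsilon\in(0,1)$. Choose bounded densities $p_1,\dots,p_m$ whose barycentres form a fine enough net in $K$ that $\Lambda f=(\inp{p_i}{f})_{i\leq m}$ satisfies $\osc(\Lambda\varphi)\geq(1-\varepsilon)\osc\varphi$ on $F$. For all $f$ we have $\osc(\Lambda f)\leq\osc f$. Work modulo constants, where $\osc$ is a norm and $\Lambda F$ has dimension $d$. The Kadec--Snobar theorem gives a projection $\Pi_0$ onto $\Lambda F$ of norm at most $\sqrt d$. The map $(\Lambda|_F)^{-1}\Pi_0\Lambda$ has the form in Lemma \ref{lem:param} and has norm at most $\sqrt d/(1-\varepsilon)$. So some projection has $G^*\geq(1-\varepsilon)/\sqrt d$. If $G<1/\sqrt d$, this exceeds $G$ for small $\varepsilon$.

For the second claim, apply \cite{NNR20} to $K-K$ with $\varepsilon=(1-G)/2$. Write each vertex of the resulting polytope as $u-v$ with $u,v\in K$. Lemma \ref{lem:tests}, with $t=1-\varepsilon$ and small $\delta$, gives $G^*>G$ using at most $1+e^{O(d)}\varepsilon^{-(d-1)/2}$ tests. As $d\geq2$, this is a bound of the stated form.

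\medskip\noindent\emph{Part (b).} Here $\mu$ is atomless, so convergence at $\gamma$ implies $G\leq G^*$. Let $\E$ denote the average over a uniformly random unit vector $w$. Comparison with a standard Gaussian vector gives $\E|w_1|\geq\sqrt{2/(\pi d)}$. For a projection we use the classical averaging argument for projection constants (compare \cite{Gru60}). By Lemma \ref{lem:param},
\[
\on{\Pi}=\max_{|w|=1}\|w\cdot y\|_1\geq\E|w_1|\int|y|\,d\mu\geq\E|w_1|\int y\cdot x\,d\mu=d\,\E|w_1|\geq\sqrt{2d/\pi}.
\]
This proves the first claim.

Now take any algorithm with $G^*\geq G$. By Lemma \ref{lem:const}, $\dim H_0=n-1$. Let $\chi_1,\dots,\chi_{n-1}$ be an Auerbach basis of $H_0$ for the $L^1$ norm. Then every $\psi\in H_0$ with $\|\psi\|_1=1$ satisfies $|\psi|\leq\sum_i|\chi_i|$ a.e. Consider the positive, increasing and convex function
\[
\Theta(t)=\Bigl(\frac{\sqrt{1-G^2}}{1-Gt}\Bigr)^{d-1},\qquad-1\leq t\leq1.
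\]
The law of $w_1$ has density proportional to $(1-t^2)^{(d-3)/2}$. The substitution $\tau=(t-G)/(1-Gt)$ maps $[-1,1]$ onto itself and gives
\[
(1-\tau^2)^{(d-3)/2}\,d\tau=\Theta(t)(1-t^2)^{(d-3)/2}\,dt.
\]
Hence $\E\,\Theta(w\cdot u)=1$ for $|u|=1$. By convexity, $\E\,\Theta(w\cdot u)\leq1$ for $|u|\leq1$.

For each unit vector $w$ we have $\rho(w\cdot x)\geq G$ and $\osc(w\cdot x)=2$. So some $\psi\in H_0$ has $\|\psi\|_1=1$ and $\inp{\psi}{w\cdot x}\geq G$. Jensen's inequality for the density $|\psi|$ gives
\[
\Theta(G)\leq\int|\psi|\,\Theta\bigl(\operatorname{sgn}(\psi)\,w\cdot x\bigr)\,d\mu\leq\sum_{i=1}^{n-1}\int|\chi_i|\bigl(\Theta(w\cdot x)+\Theta(-w\cdot x)\bigr)\,d\mu.
\]
The right side does not involve $\psi$. Averaging it over $w$ yields $(1-G^2)^{-(d-1)/2}=\Theta(G)\leq2(n-1)$.\qed

\end{document}
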